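# Sharp rates and critical exponents for the transient bound of observers of a three-dimensional semilinear heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodrigues' oblique projection observer reaches any transient bound $\varrho>1$ for subcritical semilinear parabolic equations, given enough sensors. We determine how small $\varrho$ can be with $N$ sensors, for the nonlinearity $\pm|y|^{r-1}y$ in a three-dimensional cube with Dirichlet conditions. The error is measured in $H^1$, and the bound must hold for all targeted states and all lower-order operators $H^1_0\to L^2$ within given norm bounds. The value $\varrho=1$ can be reached if and only if $r\le4$. For $4<r<5$, the best value of $\varrho-1$ among Luenberger observers has order $N^{-(10-2r)/(3r-12)}$, which the oblique projection observer attains. Among all causal observers with exact data the order is $N^{-(10-2r)/\min\{3r-12,\,11-2r\}}$, which is smaller exactly when $r>23/5$. For $r=5$ the best causal bound tends to a finite limit larger than one, and in the focusing case we find the logarithmic asymptotics of this limit for large targets. For $r>5$ no causal observer has a finite transient bound.

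## 1. Introduction

Let $\Omega=(0,\pi)^3$, $H=L^2(\Omega)$, $V=H^1_0(\Omega)$, and let $A=-\Delta+1$ with Dirichlet conditions. For $t\ge0$ we study the system
$$\dot y+Ay+A_{\rm rc}(t)y+\mathcal N(y)=f,\qquad w=\mathcal Zy,\qquad \mathcal N(y)=\kappa|y|^{r-1}y,\tag{1.1}$$
where $r>1$ and $\kappa\in\{-1,1\}$. The linear operator $A_{\rm rc}(t)\colon V\to H$ and the force $f$ are known. The state $y$ has to be estimated from the output $w(t)\in\mathbb R^N$ of $N$ linear sensors.

A Luenberger observer is a copy of (1.1), with state $\widehat y$, in which an output injection $\mathfrak I(\mathcal Z\widehat y-w)$ is added to $f$. Its error $z=\widehat y-y$ solves
$$\dot z+Az+A_{\rm rc}z+\mathcal N(y+z)-\mathcal N(y)=\mathfrak I\mathcal Zz.\tag{1.2}$$
For $r<5$, Rodrigues [1] constructed sensors and an injection such that
$$|z(t)|_V\le\varrho\,\mathrm e^{-\mu(t-s)}|z(s)|_V,\qquad t\ge s\ge0,\tag{1.3}$$
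for all initial errors of norm at most $R$. The radius $R$, the rate $\mu$, and the *transient bound* $\varrho>1$ can all be prescribed. The number of sensors depends on $A_{\rm rc}$ and $y$ only through bounds on their norms.

We ask what it costs to bring $\varrho$ close to $1$, whether other observers do better, and what happens when $r\ge5$.

### 1.1. The main result

Fix positive numbers $C_{\rm rc},M,R,\mu$. As in [1], we admit all plants with
$$|A_{\rm rc}(t)|_{\mathcal L(V,H)}\le C_{\rm rc},\qquad |y(t)|_V\le M,\qquad \int_t^{t+1}|Ay|_H^2\le M^2,\qquad t\ge0.\tag{1.4}$$
Let $\varrho_N^{\rm L}$ be the infimum of the transient bounds that a Luenberger observer with $N$ sensors can guarantee for all these plants. The sensors are arbitrary, and the linear injection may depend on time and be arbitrarily large.

Let $\varrho_N\le\varrho_N^{\rm L}$ be the corresponding infimum over all *causal observers*. These are arbitrary rules which turn an initial guess and the past data into an estimate. For them, (1.3) is required with $s=0$. Section 2 has the precise definitions.

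**Main Result.** *For system (1.1) in the cube, with either sign $\kappa$ and with the class of plants (1.4), the following holds.*

1. *If $1<r\le4$, then a Luenberger observer with finitely many sensors has transient bound $1$.*
2. *If $4<r<5$, then, as $N\to\infty$,*
$$\varrho_N^{\rm L}-1\asymp N^{-\frac{10-2r}{3r-12}},\qquad \varrho_N-1\asymp N^{-\frac{10-2r}{\min\{3r-12,\;11-2r\}}}.$$
3. *If $r=5$, then $\varrho_\infty:=\lim_N\varrho_N$ satisfies $1<\varrho_\infty<\infty$. If moreover $\kappa=-1$, then*
$$\lim_{M\to\infty}\frac{\log\varrho_\infty}{M^4}=\frac5{4\pi^2}.$$
4. *If $r>5$, then $\varrho_N=\varrho_N^{\rm L}=\infty$ for every $N$.*

*The observer of [1] realizes item 1 and the first rate in item 2.*

Within the range $r<5$, the observer of [1] therefore has optimal order among Luenberger observers. It has optimal order among all causal observers if and only if $r\le23/5$.

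**Remark 1.1.** The lower bounds for Luenberger observers hold already for plants with $A_{\rm rc}=0$. Those for causal observers use a nonlocal $A_{\rm rc}(t)$ of rank one. Such operators are allowed in [1, Assumption 2.3], and $C_{\rm rc}>0$ may be as small as we like. The causal observers giving the upper bounds for $23/5<r\le5$ come from an extension theorem and need exact data.

### 1.2. Motivation

When $\varrho=1$, the norm of a nonzero error decreases strictly. This is useful in tuning an observer, since any increase then shows that the gain or the number of sensors is too small [1, Sect. 6.1]. In dimension three, $\varrho=1$ is obtained in [1, Sect. 6.2] for $r\le3$. It is stated in [1, Sect. 1.1], without a counterexample, that this value cannot be taken in general. The later paper [2] says that it may not always be possible. Main Result places the threshold at $r=4$ and gives the cost of approaching $\varrho=1$ beyond it.

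### 1.3. On previous related works

The closest works are [1] and its extension to point sensors by Rodrigues and Seifu [2]. Both give sufficient conditions under a subcriticality assumption. Kunisch, Rodrigues, and Walter [3] obtain $\varrho=1$ in the $L^2$ norm for stabilization to zero, with weaker nonlinearities. Exponential convergence of nudging observers is proved in [4], and in a general semilinear framework in [5]. Lower bounds for the number of determining functionals are studied in [6], but they concern the limit $t\to\infty$. We know of no earlier lower bound for the transient bound of (1.1) as the number of sensors grows.

Several of our tools are borrowed. Comparing states with the same data is the basic principle of optimal recovery [7]. We select Fourier modes at random, as in Bourgain's work [8] and in compressed sensing [9]. The interpolation in Section 3.3 is modeled on the refined Sobolev inequalities of [10]. The exponent $5$ is the classical scaling-critical one for $H^1(\mathbb R^3)$, and the constant in item 3 comes from Xie's inequality [11].

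### 1.4. Illustrating example. A concentrating target

For $r=4.8$, a Luenberger observer needs of the order of $(\varrho-1)^{-6}$ sensors, while the best causal observer needs of the order of $(\varrho-1)^{-7/2}$.

The following heuristic explains the exponents. Put $\theta=r-4$. By (1.4), a bump of $y$ with radius $\varepsilon$ and unit $V$-norm can last for a time $\varepsilon^2$. Suppose that it meets an error of unit $V$-norm concentrated at a scale $\ell\gg\varepsilon$. The bump feeds $|z|_V^2$ at the rate $\varepsilon^{-\theta}\ell^{-1}$, while diffusion drains it at the rate $\ell^{-2}$. For $\ell$ a large multiple of $\varepsilon^\theta$, there is a net gain of order $(\varepsilon/\ell)^2$.

The error can escape the sensors if $N\ell^3\lesssim1$. The source that it creates at the bump can be concealed as well if $N\varepsilon^3\ell^{-2}\lesssim1$. The second condition is the stronger one exactly when $\theta>3/5$.

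### 1.5. Contents and notation

Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower bounds, which together give Main Result. Section 5 has final remarks, and the Appendix proves three auxiliary propositions.

We write $|h|_V=|A^{1/2}h|_H$ and $|h|_{\mathrm D(A)}=|Ah|_H$, where $\mathrm D(A)=H^2(\Omega)\cap V$. The $L^a$ norm is $\|\cdot\|_a$. The normalized eigenfunctions of $A$ are
$$e_\xi(x)=(2/\pi)^{3/2}\prod_{i=1}^3\sin(\xi_ix_i),\qquad \xi\in\{1,2,\dots\}^3,$$
with eigenvalues $1+|\xi|^2$. We set
$$W(s,t)=L^2((s,t),\mathrm D(A))\cap H^1((s,t),H),\qquad \theta=\max\{r-4,0\}.$$
Unless stated otherwise, positive constants $c,C$, including those implicit in $\asymp$, depend only on $r,C_{\rm rc},M,R,\mu$.

## 2. Assumptions

**Assumption 2.1.** A *plant* is a triple $(A_{\rm rc},f,y)$ satisfying (1.1) and (1.4), with $A_{\rm rc}\in L^\infty((0,\infty),\mathcal L(V,H))$, and with $f\in L^2((0,t),H)$ and $y\in W(0,t)$ for every $t>0$.

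**Assumption 2.2.** The output operator $\mathcal Z\colon C(\overline\Omega)\to\mathbb R^N$ is linear and bounded, and is the same for all plants.

Thus local averages, Fourier coefficients, and point values are all allowed as sensors.

**Definition 2.3.** A *Luenberger observer* is given by $\mathcal Z$ and an injection $\mathfrak I\in L^\infty_{\rm loc}([0,\infty),\mathcal L(\mathbb R^N,H))$. It has transient bound $\varrho\ge1$ if the following holds for every plant, all $t>s\ge0$, and every datum $z(s)$ with $|z(s)|_V\le R$: equation (1.2) has exactly one solution in $W(s,t)$, and this solution satisfies (1.3).

The class of plants is invariant under forward time shifts. For a time-independent injection, as in [1], it is therefore enough to consider $s=0$.

**Definition 2.4.** A *causal observer* is given by $\mathcal Z$ and any map which produces $\widehat y(t)\in V$ from $t$, an initial guess $\widehat y_0\in V$, and the restriction of $(A_{\rm rc},f,w)$ to $(0,t)$. It has transient bound $\varrho\ge1$ if
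$$|\widehat y(t)-y(t)|_V\le\varrho\,\mathrm e^{-\mu t}|\widehat y_0-y(0)|_V$$
for every plant and every $t>0$, whenever $|\widehat y_0-y(0)|_V\le R$.

The numbers $\varrho_N^{\rm L}$ and $\varrho_N$ are the infima of the transient bounds in these two classes, with $\inf\emptyset=\infty$. Both are nonincreasing in $N$, and $\varrho_N\le\varrho_N^{\rm L}$.

## 3. Upper bounds for the transient bound

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the following holds for all large $N$.*

*(a) If $r\le4$, some Luenberger observer with $N$ sensors has transient bound $1$. If $4<r<5$, then $\varrho_N^{\rm L}\le1+CN^{-2(1-\theta)/(3\theta)}$.*

*(b) If $23/5<r<5$, then $\varrho_N\le1+CN^{-2(1-\theta)/(3-2\theta)}$.*

*(c) If $r=5$, then $\varrho_N\le C_*(1+M^4)\exp\bigl(5M^4/(4\pi^2)\bigr)$, with an absolute constant $C_*$.*

### 3.1. Auxiliary results

Xie [11] proved that
$$\|h\|_\infty^2\le\tfrac1{2\pi}\|\nabla h\|_2\|\Delta h\|_2\tag{3.1}$$
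for $h\in H^1_0$ with $\Delta h\in L^2$, on any open subset of $\mathbb R^3$. We also use $V\subset L^6(\Omega)$ and $\|\nabla h\|_6\le C|h|_{\mathrm D(A)}$. For $r\le5$ and $h\in\mathrm D(A)$ in a fixed bounded subset of $V$, it follows that
$$\bigl\||h|^{r-1}\bigr\|_2\le C(1+|h|_{\mathrm D(A)})^{\theta/2}.\tag{3.2}$$
Indeed, $2(r-1)\le6$ if $r\le4$, while for $r>4$ the left side is at most $\|h\|_6^3\|h\|_\infty^\theta$.

We use Gronwall's lemma in the following form. If $\int_s^tY^2\le C(1+t-s)$, then
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|z|_V^2\le(-\beta+\omega Y^2)|z|_V^2\quad\Longrightarrow\quad|z(t)|_V\le\mathrm e^{C\omega}\mathrm e^{-(\beta-C\omega)(t-s)}|z(s)|_V.\tag{3.3}$$

Call the states $y_1,y_2$ of two plants *twins up to time $t$* if their data $(A_{\rm rc},f,w)$ agree on $(0,t)$.

**Lemma 3.2.** *Fix $\mathcal Z$ and $\varrho\ge1$. Suppose that*
$$|y_1(t)-y_2(t)|_V\le\varrho\,\mathrm e^{-\mu t}|y_1(0)-y_2(0)|_V\tag{3.4}$$
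*for all $t>0$ and all twins up to time $t$. Then there is a causal observer with transient bound $\varrho$. Conversely, if there is such an observer, then (3.4) holds for all twins with $|y_1(0)-y_2(0)|_V\le R$.*

*Proof.* Fix $t$ and the data on $(0,t)$. By (3.4), the map $y(0)\mapsto y(t)$ is well defined and $\varrho\mathrm e^{-\mu t}$-Lipschitz on the set of initial states of plants with these data. By the Kirszbraun–Valentine theorem [12], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\widehat y(t)$ be the value of such an extension at $\widehat y_0$.

For the converse, take $\widehat y_0=y_1(0)$. The estimate for $y_1$ forces $\widehat y(t)=y_1(t)$. The observer returns the same value for $y_2$, and this gives (3.4). ∎

For the next statement we work on the torus $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$. We divide Lebesgue measure by $8$, so that odd reflection from $\Omega$ preserves $L^a$ norms. Fix a smooth $\chi\colon\mathbb R^3\to[0,1]$, equal to $1$ for $|\xi|\le1$ and supported in $|\xi|<2$. For $k\in\{2,4,8,\dots\}$, let $S_k$ and $P_k$ be the Fourier multipliers with symbols $\chi(\xi/k)$ and $\chi(\xi/k)-\chi(2\xi/k)$.

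**Proposition 3.3.** *For $1\le n\le k^3$ there is a set $\Gamma\subset\mathbb Z^3$, with at most $Cn$ elements, such that*
$$\|P_kg\|_\infty\le Ck^3n^{-1/2}\bigl(|\widehat g|_{\ell^2(\Gamma)}+\|g\|_{6/5}\bigr),\qquad g\in L^{6/5}(\mathbb T^3).$$
*The constant $C$ is absolute.*

The proof is in Section A.1.

### 3.2. Proof of Theorem 3.1(a)

We use a time-independent injection satisfying
$$\tfrac14|z|_{\mathrm D(A)}^2-(\mathfrak I\mathcal Zz,Az)_H\ge\beta|z|_V^2\quad\text{for all }z\in\mathrm D(A),\qquad\text{with }\beta\ge cN^{2/3}.\tag{3.5}$$
One choice is to take as sensors the $e_\xi$ with $|\xi|\le N^{1/3}$, and $\mathfrak I\mathcal Z=-\beta P$. Here $P$ is the orthogonal projection onto their span and $\beta=N^{2/3}/4$.

The observer of [1], with $N=(2S)^3$ local averages, also satisfies (3.5). There $z=\vartheta+\Theta$, with $\vartheta$ in a finite-dimensional subspace of $\mathrm D(A)$ and $\mathcal Z\Theta=0$. The term $-(\mathfrak I\mathcal Zz,Az)_H$ is the gain $\lambda$ times a squared norm of $\vartheta$ [1, Sect. 3.2], and $|\Theta|^2_{\mathrm D(A)}\ge cS^2|\Theta|_V^2$ [1, Lemma 4.5]. Since $|z|_{\mathrm D(A)}^2\ge\frac12|\Theta|_{\mathrm D(A)}^2-|\vartheta|_{\mathrm D(A)}^2$, we get (3.5) for large $\lambda$.

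For $r<5$, strong solutions of (1.2) are unique and persist while $|z|_V$ stays bounded; see [1, Sect. 3.4]. At times with $z\ne0$ put
$$X=\frac{|\mathcal N(y+z)-\mathcal N(y)|_H}{|z|_V},\qquad Y=1+|y|_{\mathrm D(A)},\qquad Z=\frac{|z|_{\mathrm D(A)}}{|z|_V}.$$
Suppose that $|z|_V\le2R$. From (3.1), (3.2), and $\theta<1$ we obtain
$$X^2\le C(Y^\theta+Z^\theta)Z\le\tfrac14Z^2+CY^{2\theta}.$$
Multiplying (1.2) by $Az$ then gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|z|_V^2\le\bigl(-\beta-\tfrac34Z^2+(C_{\rm rc}+X)Z\bigr)|z|_V^2\le(-\beta+CY^{2\theta})|z|_V^2.$$
If $\theta=0$, this gives (1.3) with $\varrho=1$ for large $N$. If $\theta>0$, Young's inequality gives
$$CY^{2\theta}\le\tfrac12\beta+C\beta^{-(1-\theta)/\theta}Y^2,$$
and (3.3) yields (1.3) with $\log\varrho\le C\beta^{-(1-\theta)/\theta}$ for large $N$. In both cases $\varrho<2$ for large $N$, so $|z|_V$ never reaches $2R$. ∎

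### 3.3. Proof of Theorem 3.1(b)

We verify (3.4). Let $y_1,y_2$ be twins and $z=y_1-y_2$. At times with $z\ne0$ put
$$q=\int_0^1\mathcal N'(\alpha y_1+(1-\alpha)y_2)\,\mathrm d\alpha,\qquad g=\frac{qz}{|z|_V}=\frac{\mathcal N(y_1)-\mathcal N(y_2)}{|z|_V},$$
$$X=|g|_H,\qquad Y=1+|y_1|_{\mathrm D(A)}+|y_2|_{\mathrm D(A)},\qquad Z=\frac{|z|_{\mathrm D(A)}}{|z|_V}.$$
Then
$$\dot z+Az+A_{\rm rc}z+qz=0,\qquad\mathcal Zz=0.\tag{3.6}$$

*Step 1: an energy inequality, valid for $4<r\le5$.* Let the sensors include all $e_\xi$ with $|\xi|\le N^{1/3}$. Then $Z\ge N^{1/3}\ge4C_{\rm rc}$ for large $N$, and
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|z|_V^2\le(-\tfrac34Z^2+XZ)|z|_V^2\le\bigl(-\tfrac12N^{2/3}+X^2\,1_{\{Z\le4X\}}\bigr)|z|_V^2.\tag{3.7}$$
By (3.1) and (3.2), $X\le CY^{\theta/2}Z^{1/2}$. Hence
$$Z\le4X\quad\Longrightarrow\quad X\le CY^\theta.\tag{3.8}$$

*Step 2: the remaining sensors.* Now let $3/5<\theta<1$, and put $k_*=N^{1/(3-2\theta)}\le N$. For each dyadic $k\in[N^{1/3},k_*]$ set
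$$n_k=N(k/k_*)^{1/5}\in[1,k^3],$$
and let $\Gamma_k$ be given by Proposition 3.3 with $n=n_k$. Add the sensor $e_{(|\xi_1|,|\xi_2|,|\xi_3|)}$ for each $\xi\in\Gamma_k$ with no zero component. As $\sum_kn_k\le CN$, we have at most $CN$ sensors in total.

Extend $y_1,y_2,z,g$ to $\mathbb T^3$ by odd reflection in each variable. The first three extensions lie in $H^2(\mathbb T^3)$, and the formula for $g$ remains valid because $\mathcal N$ is odd. For each sensor $e$, equation (3.6) gives
$$(g,e)_H=-(A_{\rm rc}z,e)_H/|z|_V$$
at almost every time. By Bessel's inequality, $|\widehat g|_{\ell^2(\Gamma_k)}\le C$. Also $\|g\|_{6/5}\le C\|q\|_{3/2}\le C$. Therefore
$$\|P_kg\|_\infty\le Ck^3n_k^{-1/2},\qquad N^{1/3}\le k\le k_*.\tag{3.9}$$

We claim that
$$Z\le4X\quad\Longrightarrow\quad X\le Ck_*^{\theta-1}Y.\tag{3.10}$$
If $Y\ge k_*$, this follows from (3.8). In Steps 3 and 4 we assume $Z\le4X$ and $Y<k_*$.

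*Step 3: two further bounds for $g$.* For a convex combination $h$ of $y_1$ and $y_2$, Hölder's inequality gives
$$\begin{aligned}
\|\Delta\mathcal N'(h)\|_{6/5}&\le C\|h\|_\infty^\theta\bigl(\|h\|_6^2\|\Delta h\|_2+\|h\|_6\|\nabla h\|_2\|\nabla h\|_6\bigr)\le CY^{1+\theta/2},\\
\|\nabla\mathcal N'(h)\|_{3/2}+\|\mathcal N'(h)\|_3&\le C\|h\|_\infty^{1+\theta}\bigl(\|h\|_6\|\nabla h\|_2+\|h\|_6^2\bigr)\le CY^{(1+\theta)/2}.
\end{aligned}$$
The same bounds hold for $q$. Since $Z\le4X\le CY$, the Leibniz rule yields
$$\|\Delta g\|_{6/5}\le C\bigl(Y^{1+\theta/2}Z^{1/2}+Y^{(1+\theta)/2}Z\bigr)\le C\Lambda,\qquad\Lambda:=Y^{1+\theta/2}X^{1/2}.$$
Moreover $\|q\|_{6/(3+\theta)}\le C$, so that $\|g\|_{6/(3+\theta)}\le CX^{1/2}$. Bernstein's inequalities now give
$$\|S_kg\|_2\le C_1k^{\theta/2}X^{1/2},\qquad\|P_kg\|_{6/5}\le Ck^{-2}\Lambda,\qquad\|P_kg\|_2\le Ck^{-1}\Lambda.\tag{3.11}$$

*Step 4: interpolation.* Let $k_0$ be the largest dyadic number with $C_1k_0^{\theta/2}\le X^{1/2}/2$. Then $\|S_{k_0}g\|_2\le X/2$ and $k_0\asymp X^{1/\theta}$. Since $X\ge N^{1/3}/4$ and $\theta<1$, we have $k_0\ge N^{1/3}$ for large $N$.

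For $k_0<k\le k_*$, estimates (3.9) and (3.11) give
$$\|P_kg\|_2\le\|P_kg\|_{6/5}^{3/5}\|P_kg\|_\infty^{2/5}\le C\Lambda^{3/5}n_k^{-1/5}.$$
For $k>k_*$ we use the last bound in (3.11). Summing the two geometric series,
$$\tfrac12X\le\sum_{k>k_0}\|P_kg\|_2\le C\Lambda^{3/5}N^{-1/5}(k_0/k_*)^{-1/25}+C\Lambda/k_*.$$
Write $X=k_*^\theta\bar X$ and $Y=k_*\bar Y$, so that $\bar Y<1$. As $N=k_*^{3-2\theta}$, the powers of $k_*$ cancel, and we are left with
$$\bar X\le C\bar Y^{\frac{6+3\theta}{10}}\bar X^{\frac3{10}-\frac1{25\theta}}+C\bar Y^{1+\frac\theta2}\bar X^{\frac12}.$$
Thus $\bar X^{7+2/(5\theta)}\le C\bar Y^{6+3\theta}$ or $\bar X\le C\bar Y^{2+\theta}$. For $\theta\ge3/5$ we have $7+2/(5\theta)<6+3\theta$. In both cases $\bar X\le C\bar Y$, which is (3.10).

*Step 5: conclusion.* By (3.7), (3.10), and (3.3), inequality (3.4) holds for large $N$ with $\log\varrho\le Ck_*^{2\theta-2}$. Lemma 3.2 provides the observer. Replacing $N$ by a small fixed multiple of it, we stay within $N$ sensors. ∎

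### 3.4. Proof of Theorem 3.1(c)

Take the sensors and the notation of Step 1 above, now with $\theta=1$. By (3.7), (3.8), and (3.3), the difference of two twins satisfies
$$|z(t)|_V\le\mathrm e^{C-(N^{2/3}/2-C)t}|z(0)|_V.\tag{3.12}$$
We improve this for short times. Convex combinations of $y_1,y_2$ satisfy the bounds (1.4). By (3.1) and $\|h^4\|_3\le\|h\|_6^2\|h\|_\infty^2$,
$$\int_0^1\|q\|_\infty\le b:=\frac{5M^4}{4\pi^2},\qquad\int_0^1\|q\|_3^2\le C_*M^8.$$
Here and below $C_*$ denotes absolute constants.

Let $h\in W(0,1)$ solve $\dot h+Ah+qh=0$ with $h(0)=z(0)$. Multiplication by $h^5$ gives $\|h(t)\|_6\le\mathrm e^b\|z(0)\|_6$. Multiplication by $Ah$ gives $\frac{\mathrm d}{\mathrm dt}|h|_V^2\le\|q\|_3^2\|h\|_6^2$. Hence
$$|h(t)|_V\le C_*(1+M^4)\mathrm e^b|z(0)|_V,\qquad t\le1.$$
As long as $y_1,y_2$ are twins,
$$\tfrac{\mathrm d}{\mathrm dt}|z-h|_V^2\le C\|q\|_3^2|z-h|_V^2+C_{\rm rc}^2|z|_V^2.$$
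With (3.12), this gives $|z(t)-h(t)|_V\le C_2t^{1/2}|z(0)|_V$ for $t\le1$, where $C_2$ is independent of $N$.

Fix $t_0\in(0,1]$ with $C_2t_0^{1/2}\le1$ and $\mathrm e^{\mu t_0}\le2$. For $t\le t_0$ we obtain (3.4) with $\varrho=C_*(1+M^4)\mathrm e^b$. For $t\ge t_0$ and large $N$, estimate (3.12) gives (3.4) with $\varrho=1$. Lemma 3.2 ends the proof. ∎

## 4. Lower bounds for the transient bound

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the following holds.*

*(a) If $4<r<5$, then for all large $N$,*
$$\varrho_N^{\rm L}\ge1+cN^{-\frac{2(1-\theta)}{3\theta}},\qquad\varrho_N\ge1+cN^{-\frac{2(1-\theta)}{\min\{3\theta,\,3-2\theta\}}}.$$

*(b) If $r=5$, then $\varrho_N\ge1+c$ for all $N$. If $r>5$, then $\varrho_N=\infty$ for all $N$.*

*(c) If $r=5$ and $\kappa=-1$, then $\liminf_{M\to\infty}M^{-4}\log\varrho_\infty\ge5/(4\pi^2)$.*

### 4.1. Auxiliary results

Fix $N$ sensors. A *test pair* on $[0,T]$, with $T\le1$, consists of $y,z\in C^1([0,T],\mathrm D(A))$ such that
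$$\max_{[0,T]}|y|_V<M,\qquad\int_0^T|y|_{\mathrm D(A)}^2<M^2,\qquad\mathcal Zz(t)=0\ \text{ and }\ z(t)\ne0\ \text{ for all }t.$$
Its *defect* is $d=\dot z+Az+\mathcal N'(y)z$.

**Proposition 4.2.** *Let $(y,z)$ be a test pair, and consider an observer with these sensors and with transient bound $\varrho$.*

*(a) If the observer is causal and $|d|_H<C_{\rm rc}|z|_V$ on $[0,T]$, then $|z(T)|_V\le\varrho|z(0)|_V$.*

*(b) If it is a Luenberger observer and $d\in L^1((0,T),V)$, then*
$$|z(T)|_V\le\varrho\Bigl(|z(0)|_V+\int_0^T|d|_V\Bigr).$$
*For (b), the bound $\varrho$ is needed only for plants with $A_{\rm rc}=0$.*

The proof is in Section A.2. Part (b) tolerates a large defect on a short interval, and this accounts for the two different rates in Main Result.

For $0<\varepsilon\le1$, endow $\mathrm D(A^{3/2})$ with the Hilbert norm given by
$$|h|_\varepsilon^2=\varepsilon^{-2}|h|_H^2+\varepsilon^4|Ah|_V^2.$$
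Expanding in eigenfunctions, we see that
$$\varepsilon^{j-1}|A^{j/2}h|_H\le|h|_\varepsilon,\qquad j=0,1,2,3.\tag{4.1}$$
Let $Q$ be the orthogonal projection, for this norm, onto the orthogonal complement of $\ker\mathcal Z$. It has rank at most $N$, and $\mathcal Z(h-Qh)=0$. For $\varphi\in C_c^\infty(\mathbb R^3)$ write
$$\varphi^{x_0}(x)=\varepsilon^{-1/2}\varphi\bigl((x-x_0)/\varepsilon\bigr).$$

**Lemma 4.3.** *If $\varphi^{x_1},\dots,\varphi^{x_J}$ have disjoint supports contained in $\Omega$, then*
$$\sum_{j=1}^J|Q\varphi^{x_j}|_\varepsilon^2\le CN|\varphi|_{H^3(\mathbb R^3)}^2,$$
*with an absolute constant $C$.*

*Proof.* The functions $\varphi^{x_j}$ are pairwise orthogonal and have norms $|\varphi^{x_j}|_\varepsilon\le C|\varphi|_{H^3}$. For any orthonormal family $(h_j)$, we have $\sum_j|Qh_j|_\varepsilon^2\le\operatorname{rank}Q$. ∎

The potential $\mathcal N'(y)$ has a fixed sign. We therefore need a localized profile whose gradient grows under a source of one sign.

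**Proposition 4.4.** *For every $L'>0$ there are $\tau\in(0,1]$ and $u,m\in C^\infty(\mathbb R^3\times[0,\tau])$, vanishing for $|x|\ge1$, such that $u$ is affine in $t$, $m\ge0$, and*
$$\partial_tu-\Delta u=m^{r-1},\qquad|u|\le1,\qquad\|\nabla u(0)\|_2\le1,\qquad\|\nabla u(\tau)\|_2\ge L'.$$

The proof is in Section A.3.

### 4.2. An error with two scales

**Proposition 4.5.** *There are absolute constants $c_0,\eta_0\in(0,1)$, and for each $L\ge1$ a constant $C_L$ depending only on $L$ and $r$, with the following property. Let $\eta,\ell\in(0,\eta_0]$, let $K\ge1$ be an integer, and put*
$$\varepsilon=\eta\ell,\qquad\sigma=(N\varepsilon^3)^{1/2}.$$
*Assume that*
$$(K+1)N\ell^3\le c_0,\qquad C_L\sigma\le1.\tag{4.2}$$
*Then for any $N$ sensors there are $T\le\varepsilon^2$ and $y,z\in C^1([0,T],\mathrm D(A))$, with $\mathcal Zz=0$ and $|z|_V\ge\frac12$, such that*
$$\max_{[0,T]}|y|_V^2+\int_0^T|y|_{\mathrm D(A)}^2\le C_L(\eta\varepsilon^{r-5})^{\frac1{r-1}},\tag{4.3}$$
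$$|z(T)|_V^2\ge(1+L\eta^2)|z(0)|_V^2,\tag{4.4}$$
$$|d|_H+\varepsilon|d|_V\le C_L\ell^{-1}(\eta^{2K}+\sigma)\quad\text{on }[0,T],\tag{4.5}$$
*where $d=\dot z+Az+\mathcal N'(y)z$.*

*Proof.* In this proof $c$ and $C$ are absolute. Take $u,m,\tau$ from Proposition 4.4, with $L'$ to be fixed in Step 4 in terms of $L$. Put $T=\tau\varepsilon^2$.

*Step 1: the component at scale $\ell$.* Let $E$ be the span of the $e_\xi$ with $1+|\xi|^2\le\ell^{-2}$. For suitable $c_0$ and $\eta_0$ we have $\dim E\ge2c_0\ell^{-3}$. By the Cauchy–Schwarz inequality,
$$\|\nabla^jh\|_\infty\le C\ell^{-j-1/2}|h|_V,\qquad h\in E,\quad j=0,1,2.\tag{4.6}$$
By (4.2), the subspace
$$E'=\{h\in E:\ \mathcal ZA^jh=0\text{ for }0\le j\le K\}$$
has dimension at least $\frac12\dim E$. Let
$$\Phi(x)=\max\{h(x)^2:\ h\in E',\ |h|_H=1\}.$$
This is the sum of the squares of an $H$-orthonormal basis of $E'$, so $\int_\Omega\Phi\ge\frac12\dim E$. Also $\Phi\le\dim E$, because $|e_\xi|\le1$. Hence the set
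$$G=\{x\in\Omega:\ \Phi(x)\ge\dim E/(4\pi^3)\}$$
has measure at least $\frac14$. Since $|h|_V\le\ell^{-1}|h|_H$ on $E$, for each $x_0\in G$ there is $p_0\in E'$ with
$$|p_0|_V=1,\qquad-\kappa p_0(x_0)\ge c\ell^{-1/2}.$$

Define $p(t)=\sum_{j=0}^K(-tA)^jp_0/j!$. Then $\mathcal Zp=0$. For $t\le T$, the eigenvalues of $tA$ on $E$ lie in $[0,\eta^2]$, so those of the Taylor polynomial lie in $[1-\eta^2,1]$. Furthermore $\dot p+Ap=A(-tA)^Kp_0/K!$. Thus
$$|p|_V\le1,\qquad|p-p_0|_V\le\eta^2,\qquad|\dot p+Ap|_H+\varepsilon|\dot p+Ap|_V\le2\ell^{-1}\eta^{2K}.\tag{4.7}$$

*Step 2: the component at scale $\varepsilon$.* For small $\eta_0$, the set $G$ contains at least $c\varepsilon^{-3}$ centers of disjoint closed $\varepsilon$-balls lying in $\Omega$. Apply Lemma 4.3 to $u(0)$ and $u(\tau)$. One of these centers, which we take as $x_0$, satisfies
$$|Qu(0)^{x_0}|_\varepsilon+|Qu(\tau)^{x_0}|_\varepsilon\le C_L\sigma.$$
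Put
$$v(t)=\eta\,u(t/\varepsilon^2)^{x_0},\qquad\widetilde v=v-Qv,\qquad z=p+\widetilde v.$$
Then $\mathcal Zz=0$. Since $u$ is affine in time,
$$|Qv|_\varepsilon+\varepsilon^2|Q\dot v|_\varepsilon\le C_L\eta\sigma\le\eta.\tag{4.8}$$

*Step 3: the targeted state.* Let $\zeta=-\kappa\ell^{1/2}(p+v)$. For $|x-x_0|\le\varepsilon$ and $t\le T$, we have $\ell^{1/2}|v|\le\eta^{1/2}$, and (4.6) and (4.7) give
$$\ell^{1/2}|p(x,t)-p_0(x_0)|\le C\eta.$$
On this cylinder, therefore, $\zeta\ge c$ if $\eta_0$ is small, and $\varepsilon^j|\nabla^j\zeta|\le C_L$ for $j\le2$. Define there
$$y(x,t)=\Bigl(\frac{\eta^{1/2}}{r\varepsilon^2\zeta(x,t)}\Bigr)^{\frac1{r-1}}m\Bigl(\frac{x-x_0}\varepsilon,\frac t{\varepsilon^2}\Bigr),$$
and let $y=0$ elsewhere. This function is smooth, and
$$\varepsilon^j|\nabla^jy|\le C_L(\eta^{1/2}\varepsilon^{-2})^{1/(r-1)},\qquad j\le2.$$
Integrating these bounds gives (4.3). As $\mathcal N'(y)=\kappa ry^{r-1}$, we also find
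$$\mathcal N'(y)(p+v)=-(\dot v-\Delta v),\qquad|\mathcal N'(y)|+\varepsilon|\nabla\mathcal N'(y)|\le C_L\varepsilon^{-2}.\tag{4.9}$$
Consequently
$$d=(\dot p+Ap)+v-\bigl(Q\dot v+AQv+\mathcal N'(y)Qv\bigr).$$
Measure the three terms in the norm $|\cdot|_H+\varepsilon|\cdot|_V$. The first is bounded in (4.7). The second is at most $C_L\eta\varepsilon=C_L\varepsilon^2/\ell\le C_L\sigma/\ell$. By (4.1), (4.8), and (4.9), the third is at most $C_L\eta\sigma/\varepsilon=C_L\sigma/\ell$. This proves (4.5).

*Step 4: growth of the norm.* From $|u|\le1$ and (4.8) we get $|\widetilde v|_H\le C\eta\varepsilon$, with $C$ independent of $L'$. Hence
$$|(p,\widetilde v)_V|\le|Ap|_H|\widetilde v|_H\le C\eta^2,\qquad\bigl||z|_V^2-1-|\widetilde v|_V^2\bigr|\le C\eta^2.$$
Also $|\widetilde v(0)|_V\le C\eta$ and $|\widetilde v(T)|_V\ge(L'-1)\eta$. For small $\eta_0$ it follows that $|z|_V\ge\frac12$, that $|z(0)|_V^2\le2$, and that
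$$|z(T)|_V^2-|z(0)|_V^2\ge\bigl((L'-1)^2-C\bigr)\eta^2.$$
Choosing $L'>1$ with $(L'-1)^2=C+2L$ gives (4.4). ∎

### 4.3. Proof of Theorem 4.1

For $4<r\le5$ we take $L=3$, so that (4.4) implies $|z(T)|_V\ge(1+\eta^2)|z(0)|_V$. We also take
$$\eta=c_1\varepsilon^{1-\theta},\qquad\ell=\varepsilon^\theta/c_1.$$
The constant $c_1\le\eta_0$ is fixed so small that the right side of (4.3) is less than $M^2$. Proposition 4.5 then produces a test pair whenever its hypotheses hold.

*Part (a), Luenberger observers.* Take $K=1$, and choose $\varepsilon$ so that $2N\ell^3=c_0$. Then $\varepsilon\asymp N^{-1/(3\theta)}$ and $\sigma\le\eta^{3/2}$, so the hypotheses hold for large $N$. By (4.5),
$$\int_0^T|d|_V\le C\eta(\eta^2+\sigma)\le C\eta^{5/2}.$$
Proposition 4.2(b) gives, for large $N$,
$$\varrho\ge\frac{1+\eta^2}{1+C\eta^{5/2}}\ge1+\tfrac12\eta^2.$$
This is the first bound.

*Part (a), causal observers.* Fix $K$ with $2K(1-\theta)>\theta$. Put $\nu=\min\{3\theta,3-2\theta\}$, and choose $\varepsilon$ so that $N\varepsilon^\nu=c_2$. Then
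$$N\ell^3\le c_1^{-3}c_2,\qquad(\sigma/\ell)^2=c_1^2N\varepsilon^{3-2\theta}\le c_2,$$
and $\eta^{2K}/\ell\to0$ as $N\to\infty$. For a small fixed $c_2$ and large $N$, the hypotheses hold and (4.5) gives $|d|_H<C_{\rm rc}/2$. By Proposition 4.2(a), $\varrho\ge1+\eta^2$. This is the second bound.

*Part (b).* Fix the sensors. If $r=5$, keep $L=3$ and $\eta=c_1$. If $r>5$, take any $L\ge1$ and $\eta=\eta_0$. Let $\ell\to0$, with $K=\lceil1/\ell\rceil$.

Eventually (4.2) holds and the right side of (4.3) is less than $M^2$. The right side of (4.5) tends to zero, because $\sigma/\ell=(N\eta^3\ell)^{1/2}$. Thus both $\max|d|_H$ and $\int_0^T|d|_V$ tend to zero, and either part of Proposition 4.2 gives
$$\varrho^2\ge1+L\eta^2.$$
For $r=5$ this bound is independent of $N$. For $r>5$ the number $L$ is arbitrary, so no finite $\varrho$ is possible.

*Part (c).* Xie's extremal function $h=(1-\mathrm e^{-|x|})/|x|$ on $\mathbb R^3$ satisfies $h(0)=1$ and $\|\nabla h\|_2^2=\|\Delta h\|_2^2=2\pi$. Let $\delta\in(0,1)$. Cutting off, mollifying, and rescaling $h$, we find $m\in C_c^\infty(\mathbb R^3)$ with
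$$\|\nabla m\|_2=\|\Delta m\|_2<1,\qquad\|m\|_\infty^4>\frac{1-\delta}{4\pi^2}.$$
Let $\lambda$ be the top of the spectrum of $\Delta+5M^4m^4$ on $L^2(\mathbb R^3)$. A trial function supported near a maximum of $|m|$ shows that
$$\lambda\ge(1-\delta)\frac{5M^4}{4\pi^2}-C_\delta,$$
with $C_\delta$ independent of $M$. For large $M$, the number $\lambda$ is positive and hence an eigenvalue. Its eigenfunction $\varphi$ is smooth and decays exponentially, together with its derivatives.

Fix such an $M$ and any $N$ sensors, and let $\varepsilon\to0$. Constants may now depend on $M,\delta,N$. With $\chi$ as in Section 3.1, put $\varphi_\varepsilon(x)=\chi(\varepsilon^{1/6}x)\varphi(x)$. The function $\varphi_\varepsilon^{x_0}$ is supported in a ball of radius $2\varepsilon^{5/6}$, and $\Omega$ contains at least $c\varepsilon^{-5/2}$ disjoint balls of this radius. Lemma 4.3 gives a center $x_0$ with $|Q\varphi_\varepsilon^{x_0}|_\varepsilon\le C\varepsilon^{5/4}$.

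On $[0,T]$, with $T=\varepsilon^2$, take
$$y(t)=Mm^{x_0},\qquad z(t)=\mathrm e^{\lambda t/\varepsilon^2}(1-Q)\varphi_\varepsilon^{x_0}.$$
As $\varepsilon\to0$,
$$|y|_V\to M\|\nabla m\|_2,\qquad\int_0^T|y|_{\mathrm D(A)}^2\to M^2\|\Delta m\|_2^2,\qquad|z(0)|_V\to\|\nabla\varphi\|_2>0.$$
So $(y,z)$ is a test pair for small $\varepsilon$.

By the eigenvalue equation, the defect has three contributions. In the norm $|\cdot|_H+\varepsilon|\cdot|_V$, the cutoff contributes an exponentially small term, the zero-order part of $A$ contributes $O(\varepsilon)$, and the terms containing $Q$ contribute $O(\varepsilon^{1/4})$, by (4.1). Either part of Proposition 4.2 therefore gives $\varrho\ge\mathrm e^\lambda$.

As $N$ was arbitrary, $\log\varrho_\infty\ge\lambda$. Let $M\to\infty$ and then $\delta\to0$. ∎

## 5. Final remarks

### 5.1. On a fixed targeted state

The targets in Section 4 depend on the sensors. To exclude $\varrho=1$ for the kind of observer used in [1], one explicit target is enough.

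**Proposition 5.1.** *Let $4<r\le5$. There is a plant with $A_{\rm rc}=0$ for which no Luenberger observer with finitely many sensors in $H$ satisfies the requirement of Definition 2.3 with $\varrho=1$.*

*Proof.* Choose $\gamma$ with $\frac3{2(r-1)}<\gamma<\frac12$, and let
$$y(x,t)=\psi(x)\bigl(|x-x_0|^2+t\bigr)^{-\gamma/2},$$
where $\psi\in C_c^\infty(\Omega)$ is a positive constant near $x_0\in\Omega$. As $\gamma<\frac12$, the bounds (1.4) hold after multiplying $\psi$ by a small constant. We define $f$ by (1.1).

Suppose that $\varrho=1$, and let constants depend on the observer. Let $e$ be the positive first eigenfunction of $A$, with $|e|_V=1$. On $I=[\varepsilon^2,2\varepsilon^2]$, where $y$ is smooth, solve
$$\dot h+Ah+\mathcal N'(y)h=\mathfrak I\mathcal Zh,\qquad h(\varepsilon^2)=e.$$
The linearization in Section A.2 gives $|h|_V\le1$. Since $\|\mathcal N'(y)\|_{6/5}\le C$, the derivative of $(h,e)_V$ is bounded independently of $\varepsilon$. Hence, on $I$,
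$$|h-e|_V^2\le2-2(h,e)_V\le C\varepsilon^2.$$

Test the equation with $\varphi=\chi((\cdot-x_0)/\varepsilon)$, for which $\|\varphi\|_{6/5}\le C\varepsilon^{5/2}$, $|\varphi|_H\le C\varepsilon^{3/2}$, and $|\varphi|_V\le C\varepsilon^{1/2}$. Writing $h=e+(h-e)$, we obtain
$$\Bigl|\int_I(\mathcal N'(y)h,\varphi)_H\,\mathrm dt\Bigr|\le C\varepsilon^{7/2}.$$
On the support of $\varphi$ we have $e\ge c$ and $\kappa\mathcal N'(y)\asymp\varepsilon^{-\gamma(r-1)}$. The left side is thus at least $\varepsilon^{2-\gamma(r-1)}(c\varepsilon^3-C\varepsilon^{7/2})$. For small $\varepsilon$ this contradicts $\gamma(r-1)>\frac32$. ∎

### 5.2. On what remains open

We have not decided whether the lower bounds for causal observers persist when $A_{\rm rc}$ is restricted to differential operators $a+b\cdot\nabla$. At $r=5$ we proved finiteness for $\varrho_N$ only, and not for $\varrho_N^{\rm L}$. The convective nonlinearities of [1] are not treated here.

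The improvement for $r>23/5$ uses the equation to read off Fourier coefficients of the nonlinear term, which amounts to differentiating the output. It would be useful to know how small the measurement noise must be for this improvement to survive.

## Appendix

### A.1. Proof of Proposition 3.3

Let $\chi_k$ be the symbol of $P_k$, and put $a=n/k^3\le1$. For $\xi\in\mathbb Z^3$ with $|\xi|<2k$, let $\delta_\xi$ be independent Bernoulli variables with mean $a$. Set
$$\Gamma=\{\xi:\ \delta_\xi=1\},\qquad F(x)=\sum_\xi\chi_k(\xi)(1-\delta_\xi/a)\,\mathrm e^{i\xi\cdot x}.$$
Then $\mathbb E|\Gamma|\le Cn$. Rosenthal's inequality [13] states that independent centered variables $U_j$ satisfy
$$\mathbb E\Bigl|\sum U_j\Bigr|^6\le C\Bigl(\sum\mathbb E|U_j|^2\Bigr)^3+C\sum\mathbb E|U_j|^6.$$
Hence, for every $x$,
$$\mathbb E|F(x)|^6\le C(k^3/a)^3+Ck^3a^{-5}\le Ck^{18}n^{-3}.$$
By Fubini's theorem and Markov's inequality, some realization has both $|\Gamma|\le Cn$ and $\|F\|_6\le Ck^3n^{-1/2}$. With the normalized convolution,
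$$P_kg=F*g+a^{-1}\sum_{\xi\in\Gamma}\chi_k(\xi)\widehat g(\xi)\,\mathrm e^{i\xi\cdot x}.$$
The first term is bounded by $C\|F\|_6\|g\|_{6/5}$, and the second by $a^{-1}|\Gamma|^{1/2}|\widehat g|_{\ell^2(\Gamma)}$. ∎

### A.2. Proof of Proposition 4.2

A function in $C^1([0,T],\mathrm D(A))$ satisfying the strict bounds required of $y$ in a test pair extends to the state of a plant. Indeed, let it decrease linearly to zero on a short interval after $T$, keep it zero afterwards, and define $f$ by (1.1).

(a) For small $\delta>0$, both $y$ and $y+\delta z$ satisfy these strict bounds, and $\delta|z(0)|_V\le R$. As $y$ and $z$ are bounded functions,
$$d_\delta:=\dot z+Az+\delta^{-1}\bigl(\mathcal N(y+\delta z)-\mathcal N(y)\bigr)$$
tends to $d$ in $C([0,T],H)$ when $\delta\to0$. For small $\delta$, the operator
$$A_{\rm rc}(t)h=-\frac{(h,z(t))_V}{|z(t)|_V^2}\,d_\delta(t),\qquad t\le T,$$
extended by zero for $t>T$, has norm at most $C_{\rm rc}$. Since $A_{\rm rc}z=-d_\delta$, the states $y$ and $y+\delta z$ have the same force on $(0,T)$. They also have the same output. They are thus twins up to time $T$, and Lemma 3.2 gives the claim.

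(b) Consider the plant with state $y$ and $A_{\rm rc}=0$. By (3.1), $\mathfrak I\mathcal Z$ is of lower order than $A$. The equation
$$\dot h+Ah+\mathcal N'(y)h=\mathfrak I\mathcal Zh\tag{A.1}$$
therefore has an evolution operator $U(t,s)\in\mathcal L(V)$.

Since $\mathrm D(A^{7/8})\subset C(\overline\Omega)$, the map
$$h\mapsto\mathfrak I\mathcal Zh-\mathcal N(y+h)+\mathcal N(y)$$
is $C^1$ from $\mathrm D(A^{7/8})$ to $H$, uniformly for $t\in[0,T]$. Apply variation of constants, the bound $|A^{7/8}\mathrm e^{-tA}|_{\mathcal L(H)}\le Ct^{-7/8}$, and the singular Gronwall lemma [14, Sect. 7.1]. For $h\in\mathrm D(A)$, the solution of (1.2) starting from $\delta h$ at time $s$ is then $\delta U(t,s)h+o(\delta)$ in $\mathrm D(A^{7/8})$.

By (1.3) and density, $|U(T,s)|_{\mathcal L(V)}\le\varrho$ for $0\le s\le T$. As $\mathcal Zz=0$, the function $z$ solves (A.1) with the additional source $d$. Hence
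$$z(T)=U(T,0)z(0)+\int_0^TU(T,s)d(s)\,\mathrm ds,$$
and the claim follows. ∎

### A.3. Proof of Proposition 4.4

Let $\psi(x)=c\exp(-1/(1-|x|^2))$ for $|x|<1$ and $\psi=0$ elsewhere, with $c\le1$ such that $\|\nabla\psi\|_2\le1$. Put
$$\phi(x)=\tfrac12+\tfrac14\chi(4x)\sin(nx_1),$$
with $n$ so large that $\|\nabla(\psi(1-\phi))\|_2\ge L'$. Define
$$u=-\psi\,(1-t\phi/\tau).$$
The three bounds on $u$ hold for every $\tau$. For $|x|<1$ we have
$$\partial_tu-\Delta u=\psi\omega,\qquad\omega=\phi/\tau+\psi^{-1}\Delta\bigl(\psi(1-t\phi/\tau)\bigr).$$
The last term depends on $(t,\tau)$ only through $t/\tau\in[0,1]$, and it is bounded for $|x|\le\frac12$. For $\frac12\le|x|<1$ it equals $(1-\frac t{2\tau})\Delta\psi/\psi$, where
$$\Delta\psi/\psi=4|x|^2(1-|x|^2)^{-4}+O\bigl((1-|x|^2)^{-3}\bigr)$$
is a rational function bounded from below. Since $\phi\ge\frac14$, we get $\omega\ge1$ for small $\tau$.

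Set $m=\psi^{1/(r-1)}\omega^{1/(r-1)}$. The first factor vanishes to infinite order at $|x|=1$, and each derivative of the second grows at most like a power of $(1-|x|)^{-1}$. So $m$ extends by zero to a smooth function. ∎
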